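# Tight Regret of Conditioning on Imagined Rewards in Many-Armed Bernoulli Bandits with Regular Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Imagined Reward Thompson Sampling (IRTS) replaces the posterior draw of Thompson sampling (TS) by $\tau$ rewards per arm generated by an in-context predictor. Its known regret bounds grow with the number of arms $K$ and treat a finite $\tau$ only as a source of error. We determine how far they can be improved when arms are many. Consider Bernoulli arms with i.i.d. means satisfying $\mathbb P(\mu\ge1-\epsilon)\asymp\epsilon^\beta$, an exact predictor, and $K\ge C\tau^\beta\log 2T$. We prove that the conditioning variant, IRTS-C, has Bayesian regret of exact order

$$\frac T\tau+\tau^\beta\log\Big(1+\min\Big\{\frac T{\tau^\beta},\ \sum_{n=1}^{\tau}n^{-\beta}\Big\}\Big).$$

For $K\ge T$, where TS has linear regret, a tuned finite budget therefore gives $\tilde O(T^{\beta/(\beta+1)})$. The best constant budget is within a constant factor of Bayes-optimal if and only if $\beta>1$. Replaying an arm after each success closes the gap for every $\beta$. The improvement can disappear when the best arms are noisy. We give a horizon-dependent prior on $40T^2$ arms with optimal regret $O(\log T)$, on which IRTS-C has regret $\Omega(T/\log T)$ under every budget schedule.

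## 1 Introduction

In-context predictors can simulate future observations but do not expose a posterior over parameters. Anonymous (2027) use such predictors for exploration by generating $\tau$ imagined rewards for every arm. IRTS-A plays the arm with the best imagined average. IRTS-C plays the arm with the best predictive mean after conditioning on the imagined rewards. For IRTS-C they prove

$$\mathcal R(T)\le T\sqrt{\frac{\log K}{2\tau}}+\sqrt{\frac{KT}{2}\,I(\theta^\star;\mathcal H_{T+1})},\tag{1}$$

where $I(\theta^\star;\mathcal H_{T+1})$ is the information that the history carries about the environment. The first term is the price of finite imagination, and the second is a TS-type bound.

They also suggest that a greedier rule can be useful because TS over-explores. Bound (1) cannot show such a benefit. The over-exploration of TS is most severe when arms are many (Russo & Van Roy, 2018), and there (1) is vacuous. This leads to our question:

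*Can a finite imagination budget remove the dependence of regret on the number of arms, and what is the best that any budget can achieve?*

We answer it up to constant factors for Bernoulli bandits with regular priors. This class contains all Beta priors, including the uniform prior of their Bernoulli experiment, and requires no conjugacy. The mechanism is that $\tau$ imagined successes can raise an untried arm's score only to a fixed ceiling. This ceiling acts as an aspiration level that the algorithm never specifies.

Our contributions, all for an exact predictor, are:

1. Matching upper and lower bounds for IRTS-C, for every $\beta$-regular prior, budget and horizon, once $K\ge C\tau^\beta\log2T$.
2. The best regret over constant budgets when $K\ge T^{\beta/(\beta+1)}\log^2T$. It exceeds the Bayes-optimal regret by a factor of order $1$, $\sqrt{\log\log T}$ or $(\log T)^{1/(\beta+1)}$ according as $\beta>1$, $\beta=1$ or $\beta<1$. A one-line change to the algorithm removes this factor.
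3. An example with noisy best arms in which no budget schedule, even an adaptive one, achieves regret $o(T/\log T)$.

## 2 Background

**Bayesian bandits.** There are $K\ge2$ arms with means $\mu_a$ drawn i.i.d. from a prior. Given the means, all outcomes are independent Bernoulli variables. We write $x_a=1-\mu_a$ for the failure rate and $\mathcal H_t$ for the history before round $t$. The Bayesian regret is

$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\Big(\max_a\mu_a-\mu_{A_t}\Big).$$

An arm is *opened* when it is first played. It has *state* $(n,f)$ and *count* $n$ after $n$ plays with $f$ failures.

**Regular priors.** Following the many-armed literature (Wang et al., 2008; Bayati et al., 2020), we call the prior $\beta$-regular, for $\beta>0$, if for some $\kappa\ge1$

$$\kappa^{-1}\epsilon^\beta\le\mathbb P(x\le\epsilon)\le\kappa\epsilon^\beta,\qquad0<\epsilon\le1.\tag{2}$$

A $\mathrm{Beta}(\alpha,\beta)$ prior on $\mu$ is $\beta$-regular. We assume (2) everywhere except in Theorem 3.6. Positive constants $c,C$, and those hidden in $\asymp,\lesssim,\gtrsim$, depend only on $(\beta,\kappa)$ and may change between occurrences.

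**Imagined rewards.** The predictor is the exact posterior predictive. In each round it generates $\tau\ge1$ new outcomes per arm autoregressively, and these are discarded after the decision. Unless stated otherwise, ties may be broken by any rule that uses the history, the current imagined outcomes and fresh randomness.

## 3 Algorithms and Theoretical Results

Let $m_n=\mathbb E\mu^n$ be the probability of $n$ straight successes. Let $\lambda(n,f)=\mathbb E[x\mid n,f]$ be the predictive failure probability in state $(n,f)$. If an arm in this state imagines $Z$ failures, its *index* is

$$J=\lambda(n+\tau,f+Z).$$

We study two rules:

- **IRTS-C** plays an arm of smallest index.
- **IRTS-C with replay** repeats the previous arm after a success. It uses IRTS-C in round 1 and after each failure.

### 3.1 Regret bounds with many arms

We begin with the properties of the predictor that drive the analysis. All proofs are in Appendix A.

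**Lemma 3.1 (Predictive failure probabilities).**

(a) $m_n\asymp(n+1)^{-\beta}$ and $\lambda(n,f)\asymp(f+1)/(n+1)$.

(b) $\lambda(n+1,f)<\lambda(n,f)<\lambda(n+1,f+1)$.

(c) There is a constant $\eta\in(0,1]$ such that $\lambda(\tau+n,1)>\lambda(\tau,0)$ whenever $1\le n\le\eta\tau$.

The smallest index that an unopened arm can have is therefore $\lambda(\tau,0)\asymp1/\tau$. With many arms, some unopened arm attains it in almost every round. By (c), one early failure then eliminates an arm.

**Theorem 3.2 (Exact order for IRTS-C).** *Let $S_\tau=\sum_{n=1}^\tau n^{-\beta}$. There is a constant $C_0$ such that, for all $\tau,T\ge1$ and $K\ge C_0\tau^\beta\log2T$, IRTS-C satisfies*

$$\mathcal R(T)\asymp\frac T\tau+\tau^\beta\log\Big(1+\min\Big\{\frac T{\tau^\beta},S_\tau\Big\}\Big).\tag{3}$$

**Theorem 3.3 (The cost of large budgets).** *For all $K\ge2$ and $\tau,T\ge1$, IRTS-C has $\mathcal R(T)\gtrsim\min\{T,K,\tau^\beta\}$. With uniformly random tie-breaking, TS and IRTS-A with any $\tau$ have $\mathcal R(T)\gtrsim\min\{T,K\}$.*

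**Theorem 3.4 (Replay).** *For $K\ge C_0\tau^\beta\log2T$, IRTS-C with replay has $\mathcal R(T)\lesssim T/\tau+\tau^\beta$.*

**Corollary 3.5 (The best budget).** *Let $T$ exceed a constant and let $K\ge T^{\beta/(\beta+1)}\log^2T$. Then IRTS-C satisfies*

$$\inf_{\tau\ge1}\mathcal R(T)\asymp T^{\frac\beta{\beta+1}}\Lambda_T^{\frac1{\beta+1}},\qquad\Lambda_T=\begin{cases}1,&\beta>1,\\ \log\log T,&\beta=1,\\ \log T,&\beta<1.\end{cases}$$

*The Bayes-optimal regret is of order $T^{\beta/(\beta+1)}$. IRTS-C with replay attains this order at $\tau=\lceil T^{1/(\beta+1)}\rceil$.*

For the uniform prior and $K\ge T$, these results read as follows.

| Method | Bayesian regret |
|---|---|
| TS, or IRTS-A with any budget (random ties) | $\Theta(T)$ |
| IRTS-C with $\tau=1$ or $\tau\ge T$ | $\Theta(T)$ |
| IRTS-C with the best constant budget | $\Theta(\sqrt{T\log\log T})$ |
| Tuned IRTS-C with replay, or the optimal policy | $\Theta(\sqrt T)$ |

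Informally, the two terms of (3) arise as follows.

- **Delay.** An arm with $n\ll\tau$ straight successes is played again only if it imagines $\tau$ more, which takes about $\tau^\beta n^{-\beta}$ rounds. A good arm thus needs about $\tau^\beta S_\tau$ rounds to become established. Meanwhile new arms are opened at a rate that decays exponentially in the number already opened. This produces the logarithm, and the transition at $\beta=1$ is the point where $\sum n^{-\beta}$ starts to converge.
- **Lock-in.** For $\beta\le1$, the best opened arm can have failure rate much smaller than $1/\tau$. IRTS-C does not profit from this. With constant probability, one arm blocks all but a bounded number of competitors before they are adequately tested.

Under (2) the best arms almost never fail, so a perfect imagined block is a plausible outcome for them. Our last result shows what can happen otherwise.

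**Theorem 3.6 (Noisy best arms).** *Let $T\ge2$, $K\ge40T^2$ and $\Delta=1/(400\log T)$. Let arm 1 have known mean $\frac12+\frac\Delta2$, and let the other means be i.i.d. uniform on $\{\frac12-\Delta,\frac12+\Delta\}$. Some policy has regret $O(\log T)$. For every choice of budgets $\tau_t\in\{0,1,2,\dots\}$, common to all arms and possibly depending on $\mathcal H_t$, IRTS-C has*

$$\mathcal R(T)\ge\tfrac3{16}\Delta T=\Omega(T/\log T).$$

## 4 Related work

**Decisions from simulated outcomes.** The IRTS framework and bound (1) are due to Anonymous (2027). Acting greedily after conditioning on simulated outcomes appears earlier as the IRS.FH policy of Min et al. (2019). They tie the number of outcomes to the remaining horizon and observe improvements over TS numerically. Predictive sampling (Liu et al., 2023) conditions on an infinite simulated future. Wen et al. (2021) and Cai et al. (2024) analyse related implementations of TS through joint predictions. To our knowledge, no earlier work gives the order of regret of IRTS-C as a function of its budget in the many-armed regime.

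**Many-armed bandits.** The optimal rate $T^{\beta/(\beta+1)}$ is classical. For priors with a power-law density at the endpoint, purpose-built algorithms even attain the optimal constant (Berry et al., 1997; Bonald & Proutière, 2013; Chan & Hu, 2018). Wang et al. (2008) and Bayati et al. (2020) subsample the arms, and Overman & Bayati (2026) study annealed softmax policies. Russo & Van Roy (2018) identify the failure of TS with many arms and repair it with an explicit satisficing threshold on sampled parameters. We claim neither the optimal rate nor the failure of TS as new. Our results describe exactly how close a rule comes that has no parameter samples, threshold or subsample.

**Proof techniques.** Inequality (6) is the comparison argument of Agrawal & Goyal (2017). Our safe tapes adapt the never-crossing event of Bayati et al. (2020). Staying with a winner goes back to Robbins (1952) and underlies the strategies of Berry et al. (1997). Banihashem et al. (2023) study lock-in for myopic agents.

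## 5 Discussion

**Limitations.** The positive results assume independent Bernoulli arms, an exact predictor and a prior whose support reaches 1. The best budget depends on $T$ and $\beta$, and Corollary 3.5 concerns constant budgets only. Our lower bound for IRTS-A needs random tie-breaking, since a fixed order on the arms can itself act as a satisficing rule. Theorem 3.6 is one example, not a statement about all priors bounded away from 1. We report no experiments.

**Summary and future work.** With many arms and a regular prior, the imagination budget is a statistical tuning parameter: both too little and too much give linear regret when $K\ge T$. Equation (3) gives the trade-off. Leading constants and time-varying budgets under (2) remain open.

## A Proofs

Section A.1 proves Lemma 3.1. Sections A.2–A.5 analyse a process with an unlimited supply of arms, and Section A.6 transfers the result to finite $K$. Sections A.7–A.9 prove the remaining statements.

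### A.1 Proof of Lemma 3.1

**Step 1: moments.** Integration by parts and (2) give $\mathbb Ee^{-ux}\le C(u+1)^{-\beta}$ for $u\ge0$. The estimate of $m_n$ follows from

$$\tfrac12\,\mathbb P\big(x\le\tfrac1{2n+2}\big)\le m_n\le\mathbb Ee^{-nx}.$$

**Step 2: posterior tails.** Put $z=(f+1)/(n+1)$. We claim that

$$\mathbb P(x\le\epsilon z\mid n,f)\le C\epsilon^\beta,\tag{4}$$

$$\mathbb E[e^{nx/4}\mid n,f]\le C^{f+1}.\tag{5}$$

Let $\mathcal L=x^f(1-x)^{n-f}$ and $b=(2\kappa^2)^{1/\beta}$. By (2), the interval $(z/2b,\,z/2]$ has prior mass at least $(z/2)^\beta/2\kappa$. On this interval $\mathcal L\ge(z/2b)^fe^{-(f+1)}$. Hence

$$\mathbb E\mathcal L\ge C^{-(f+1)}z^{f+\beta}.$$

Also $\mathbb E[\mathcal L;\,x\le\epsilon z]\le\kappa(\epsilon z)^{f+\beta}$. Dividing proves (4) for $\epsilon\le1/C$, and enlarging the constant covers all $\epsilon$.

If $n=0$ or $f>n/2$, then $e^{nx/4}\le e^{f/2}$ and (5) is immediate. Otherwise $\mathcal L\le x^fe^{-nx/2}$, so

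$$\mathbb E[\mathcal Le^{nx/4}]\le\sup_{x\ge0}\big(x^fe^{-nx/8}\big)\,\mathbb Ee^{-nx/8}\le(8z)^f\,Cz^\beta.$$

Dividing proves (5). Now (4) gives $\lambda(n,f)\gtrsim z$, and (5) with Jensen's inequality gives $\lambda(n,f)\lesssim z$.

**Step 3: the effect of one outcome.** Every posterior has variance $v>0$. A success lowers its mean $\lambda$ by $v/(1-\lambda)$, and a failure raises it by $v/\lambda$. This proves (b).

For (c), let $\nu$ be the posterior in state $(\tau,0)$, with mean $\rho\asymp1/\tau$. We have

$$\nu(x\le\rho/2)\ge\mathbb P(x\le\rho/2)\,(1-\rho/2)^\tau/m_\tau\ge c,$$

so $\mathrm{Var}_\nu x\ge c\tau^{-2}$. By (5), $\mathbb E_\nu x^3\le C\tau^{-3}$. For $1\le n\le\eta\tau$ with $\eta$ small,

$$\lambda(\tau+n,1)=\frac{\mathbb E_\nu[x^2(1-x)^{n-1}]}{\mathbb E_\nu[x(1-x)^{n-1}]}\ge\rho+\frac{\mathrm{Var}_\nu x-n\,\mathbb E_\nu x^3}\rho>\rho.\qquad\square$$

### A.2 The reservoir process

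Define

$$k=\lfloor\eta\tau\rfloor+1,\qquad\rho=\lambda(\tau,0),\qquad\rho_*=\lambda(\tau+2k-1,0),\qquad\lambda_0=\lambda(k-1,0).$$

Then $\eta\tau<k\le2\tau$, and $\rho_*<\rho\le\lambda_0$ are all of order $1/\tau$. Since also $\lambda_0\le1-m_1\le1-c$, we have $p:=(1-\lambda_0)^\tau\ge c$.

In the *reservoir process*, every round offers an unopened arm with index exactly $\rho$. Opened arms draw their indices as usual, and an arm of smallest index is played. An opened arm *fires* if its index is below $\rho$. Let $M_t$ be the number of arms opened before round $t$, let $M=M_{T+1}$, and let $F$ be the expected number of failures in $T$ rounds.

The $i$th opened arm has a *tape*, consisting of its failure rate $x_i$ and its infinite sequence of outcomes. The tapes are i.i.d. We use two facts repeatedly.

- **(F1)** Given $\mathcal H_t$, the tapes and the arms' imagined blocks are all independent. Each block has the conditional law of the next $\tau$ entries of its arm's tape.
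- **(F2)** An arm with count below $k$ and at least one real or imagined failure has index above $\rho$, by Lemma 3.1(b,c). In particular, an arm that fails in its first $k-1$ plays is never played again.

For a constant $\delta$, call a state $(n,f)$ *safe* if $f\le\delta n/\tau$. Call a tape safe if all its prefixes give safe states.

**Lemma A.1.** *For a sufficiently small constant $\delta<1/4$:*

(i) *A tape is safe with probability at least $g:=c\tau^{-\beta}$, where $c\le1$. A safe tape begins with $\max\{\tau,2k\}$ successes, so $g\le m_\tau$.*

(ii) *Every opened arm satisfies $\mathbb P(\text{it fires}\mid\mathcal H_t)\ge\mathbb P(\text{its tape is safe}\mid\mathcal H_t)$.*

(iii) *In a safe state with count $n\ge2k$, the probability $q=\mathbb P(J\ge\rho_*\mid\mathcal H_t)$ satisfies $q/(1-q)\le Ce^{-cn/\tau}$.*

*Proof.* A safe state with $f\ge1$ has $\lambda(n,f)\le Cf/n\le C\delta/\tau$. Choose $\delta$ so that this is below $\rho_*$. Using Lemma 3.1(b) for $f=0$, every safe state then has $\lambda<\rho$ if $n>\tau$, and $\lambda<\rho_*$ if $n\ge\tau+2k$.

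(i) Given $x$, the running failure frequency is a reverse martingale with mean $x$. If $x\le\delta/2\tau$, Doob's inequality shows that it never exceeds $\delta/\tau$ with probability at least $1/2$. Now apply (2). The second claim holds because $\max\{\tau,2k\}\,\delta/\tau<1$.

(ii) If the tape is safe, appending its next $\tau$ entries gives a safe state with count above $\tau$. Apply (F1).

(iii) If $Z=0$ then $J<\rho_*$. Since $\lambda(n,f)\le\lambda_0$, Jensen's inequality gives $1-q\ge\mathbb P(Z=0)\ge p$. This settles the case $n<4\tau$.

By Lemma 3.1(a), $J\ge\rho_*$ forces $f+Z+1\ge c_1n/\tau$, with $c_1$ independent of $\delta$. Require $\delta\le c_1/2$, so that this implies $Z\ge c_1n/2\tau-1$. For $n\ge4\tau$, Jensen's inequality and (5) give

$$\mathbb E[2^Z\mid n,f]\le\mathbb E[e^{\tau x}\mid n,f]\le C^{4\tau(f+1)/n}\le C^2.$$

Markov's inequality completes the proof. $\square$

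If $J_i<\rho_*$ while all other indices are at least $\rho_*$, then arm $i$ is played. With $q$ as in (iii) for arm $i$, independence gives

$$\mathbb P(\text{all indices}\ge\rho_*\mid\mathcal H_t)\le\frac q{1-q}\,\mathbb P(A_t=i\mid\mathcal H_t).\tag{6}$$

By (F1), this remains true after conditioning on the tapes.

### A.3 Upper bound for the reservoir process

**Step 1: failures are charged to openings.** An arm in state $(n,f)$ is played only if $\lambda(n+\tau,f)\le\rho$. This implies $f+1\le C(1+n/\tau)$. Applying it to each arm's last play and summing gives

$$F\le C(\mathbb EM+T/\tau).\tag{7}$$

**Step 2: a bound in terms of the horizon.** Let $o_t$ be the probability of an opening in round $t$ given $\mathcal H_t$. Let $E_j$ be the event that none of the first $j$ tapes is safe. An opening requires that no arm fires. By (F1) and Lemma A.1(ii), $o_t\le\mathbb P(E_j\mid\mathcal H_t)$ on $\{M_t\ge j\}$. Hence

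$$\mathbb P(\text{opening in round }t,\ M_t\ge j)\le(1-g)^j.\tag{8}$$

Thus $\mathbb EM\le j+Te^{-gj}$. Taking $j=\lceil g^{-1}\log(1+gT)\rceil$ gives

$$\mathbb EM\lesssim\tau^\beta\log(1+T/\tau^\beta).\tag{9}$$

**Step 3: counting only plays of young arms.** Choose $n_1=\lceil C\tau\log2\tau\rceil\ge2k$ so that Lemma A.1(iii) gives $q\le1/\tau$ for $n\ge n_1$. Call an arm *old* if its count is at least $n_1$. All other arms, including unopened ones, are *young*. Rounds in which some old arm is in a safe state have $o_t\le1/\tau$, so they contribute at most $T/\tau$ to $\mathbb EM$.

Fix any other history. Let $u_t$ be the conditional probability that no old arm fires, and $v_t$ the conditional probability that no young arm fires. Let $w_t$ be the conditional probability that a young arm is played. Then

$$o_t\le w_t,\qquad o_t\le u_tv_t,\qquad u_t(1-v_t)\le w_t.$$

It follows that $o_t=v_to_t+(1-v_t)o_t\le2v_tw_t$. On this history no old arm has a safe tape. If $M_t\ge j$, Lemma A.1(ii) therefore gives $v_t\le\mathbb P(E_j\mid\mathcal H_t)$. By (F1),

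$$o_t\le2\,\mathbb P(E_j,\ \text{a young arm is played in round }t\mid\mathcal H_t).\tag{10}$$

**Step 4: summing over blocks of openings.** Let $\ell_i$ be the number of $n\in\{0,\dots,n_1-1\}$ for which tape $i$ begins with $\min\{n,k-1\}$ successes. By (F2), arm $i$ is played at most $\ell_i$ times while young. Moreover,

$$\mathbb E\ell_i\le\sum_{n<k}m_n+n_1m_{k-1}\lesssim S_\tau+\tau^{1-\beta}\log2\tau\lesssim S_\tau^2.$$

For $\beta\le1$, the last step uses $S_\tau\ge\tau^{1-\beta}$ and $S_\tau\gtrsim\log2\tau$. For $\beta>1$, the middle expression is bounded.

By (10) and independence of the tapes, the expected number of openings at these histories with $j\le M_t<2j$ is at most

$$2\,\mathbb E\Big[\mathbf 1_{E_j}\sum_{i\le2j}\ell_i\Big]\le4j(1-g)^{j-1}\mathbb E\ell_1\lesssim g^{-1}e^{-gj/2}S_\tau^2.$$

Take $j=2^rj_0$ for $r\ge0$, where $j_0=\lceil4g^{-1}\log(1+S_\tau)\rceil$. These bounds sum to $O(1/g)$. Adding the first $j_0$ openings gives

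$$\mathbb EM\lesssim\tau^\beta\log(1+S_\tau)+T/\tau.\tag{11}$$

Equations (7), (9) and (11) bound $F$ by a constant times the right side of (3).

### A.4 Lower bound from delay

Each opening fails with probability $\lambda(0,0)\ge c$, so $F\gtrsim\mathbb EM$. Let $\sigma$ be the first round in which an arm of count $k-1$ is played. An arm in state $(n,0)$ imagines no failure with probability

$$p_n=m_{n+\tau}/m_n\le m_\tau/m_n.$$

**Step 1: $\sigma$ is large.** Suppose arm $i$ is played at count $k-1$ by round $L$. By (F2), its tape begins with $k-1$ successes. For each $1\le n<k$, it must also have imagined a perfect block while in state $(n,0)$.

Draw in advance, for each $(i,n)$, the i.i.d. indicators of perfect blocks for the successive rounds that arm $i$ spends in state $(n,0)$. The waiting times $G_{i,n}$ for the first perfect block are geometric with parameter $p_n$. They are independent of each other and of the tapes, and we need $\sum_{n=1}^{k-1}G_{i,n}\le L$. Now

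$$\mathbb Ee^{-m_\tau G_{i,n}}\le\frac{p_n}{p_n+m_\tau}\le\frac1{1+m_n}\le2^{-m_n}.$$

Put $S'=\sum_{n=0}^{k-1}m_n\asymp S_\tau$. A Chernoff bound and a union bound over $i\le L$ give

$$\mathbb P(\sigma\le L)\le L\,m_{k-1}\,e^{Lm_\tau}\,2^{1-S'}.$$

Take $L=\min\{T,\lfloor\epsilon S'/m_\tau\rfloor\}$. Since $m_{k-1}\lesssim m_\tau$, the right side is at most $C\epsilon S'e^{\epsilon S'}2^{-S'}$. This is at most $1/2$ for a small constant $\epsilon$.

**Step 2: openings continue until $\sigma$.** If $L=0$, then $\tau$ is bounded and $M\ge1$ already gives (12) below. Assume $L\ge1$.

Let $W_t$ be the sum of $1/m_n$ over the opened arms that are in a failure-free state $(n,0)$ before round $t$. Such an arm succeeds with probability $m_{n+1}/m_n$. Playing an opened arm therefore leaves $W_t$ unchanged in expectation, while an opening adds 1 in expectation. Hence $\mathbb EW_t=\mathbb EM_t$.

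For $n<k$, inequality (4) gives $p_n=\mathbb E[(1-x)^\tau\mid n,0]\le1-c$, and so $1-p_n\ge e^{-Cp_n}$. On $\{t\le\sigma\}$ all counts are below $k$. By (F2), an opening then occurs whenever no failure-free opened arm imagines a perfect block. Thus

$$o_t\ge\exp(-Cm_\tau W_t)\quad\text{on }\{t\le\sigma\}.$$

Let $y=\mathbb EM_{L+1}$. For $t\le L$, Step 1 and Markov's inequality give $\mathbb P(t\le\sigma,\ W_t\le4y)\ge1/4$. Summing over $t$ gives

$$y\ge\tfrac L4\exp(-4Cm_\tau y).$$

With $s=4Cm_\tau y$, this says $Cm_\tau L\le se^s\le e^{2s}-1$. Therefore

$$F\gtrsim\mathbb EM\gtrsim\tau^\beta\log\big(1+\min\{T/\tau^\beta,S_\tau\}\big).\tag{12}$$

### A.5 Lower bound from lock-in

Run the process forever, and call an arm a *graduate* once its count reaches $2k$. We show that, with constant probability, there are only boundedly many graduates. If $\sigma=\infty$ there are none, so condition on $\sigma<\infty$ and on the process up to the choice of $A_\sigma$.

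**Step 1: a leader emerges quickly.** Let $N=\lceil4k/p\rceil\lesssim\tau$. Realise the next rounds with independent uniform variables $U_t,V_t$ on $[0,1]$, as follows.

- The played arm fails if $U_t$ is below its predictive failure probability.
- For $t>\sigma$, designate an arm of largest count. It imagines a perfect block if $V_t$ is below its probability of doing so.

Consider two independent events. The first is that $U_t\ge\lambda_0$ for all $\sigma\le t\le\sigma+N$, which has probability $p^{(N+1)/\tau}\ge c$. The second is that $V_t<p$ for at least $k$ rounds in $(\sigma,\sigma+N]$, which has probability at least $1/2$ by Chebyshev's inequality.

Suppose both occur. By (F2) and induction, an arm played at count at least $k-1$ during these rounds has no earlier failure. Its predictive failure probability is at most $\lambda_0$, so it succeeds. The designated arm is therefore in a state $(n,0)$ with $n\ge k$, and imagines a perfect block whenever $V_t<p$. Its index is then strictly below that of every arm of smaller count, so the largest count increases by one.

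Hence, with probability at least $c$, the first graduate appears by round $\sigma+N$ in state $(2k,0)$. Call it the *leader*. This event is determined by the history up to that graduation.

**Step 2: the leader blocks new graduates.** Given such a history, the leader's tape is safe with probability at least $g/m_{2k}\ge c$. Condition also on a safe tape.

A non-graduate has index at least $\rho_*$, so it is played only when all indices are at least $\rho_*$. The leader is played at most once at each count. By (6) and Lemma A.1(iii), the expected number of later plays of non-graduates is at most

$$\sum_{n\ge2k}Ce^{-cn/\tau}\le C'\tau.$$

With conditional probability at least $1/2$, there are then at most $N+1+2C'\tau$ plays of non-graduates from round $\sigma$ onwards. Every graduate uses at least $k$ of them, because all counts were below $k$ before round $\sigma$. So there are constants $D$ and $c_0>0$ with

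$$\mathbb P(\text{at most }D\text{ arms ever graduate})\ge c_0.$$

**Step 3: a few graduates are unlikely to include an excellent arm.** Apply (4) at the time of the $j$th graduation. The probability that this graduation occurs and its arm has $x\le\epsilon/(2k+1)$ is at most $C\epsilon^\beta$. Choose $\epsilon$ with $DC\epsilon^\beta\le c_0/2$. Then the event $G$ that every graduate has $x>\epsilon/(2k+1)$ has probability at least $c_0/2$.

A non-graduate has predictive failure probability at least $\rho_*$. In every round, therefore,

$$\mathbb Ex_{A_t}\ge\rho_*\,\mathbb P(A_t\text{ is not a graduate})+\frac\epsilon{2k+1}\,\mathbb P(A_t\text{ is a graduate},\ G)\gtrsim\frac1\tau.$$

Thus $F\gtrsim T/\tau$. Together with (12) and Section A.3, this shows that $F$ has the order stated in (3).

### A.6 Proof of Theorem 3.2

Add infinitely many spare arms to the $K$ real arms. Whenever no unopened real arm imagines a perfect block, offer a spare arm with index $\rho$. This is a reservoir process, and it agrees with IRTS-C until the first such round.

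Put $j=\lfloor K/2\rfloor$. By (8), the probability of disagreement by round $T$ is at most

$$\mathbb P(M>j)+T(1-m_\tau)^{K-j}\le2Te^{-gj}.$$

The regret of IRTS-C equals its expected number of failures minus $T\,\mathbb E\min_ax_a$. By (2),

$$\mathbb E\min_ax_a\le\int_0^\infty e^{-K\epsilon^\beta/\kappa}\,d\epsilon=CK^{-1/\beta}.\tag{13}$$

Hence

$$|\mathcal R(T)-F|\le2T^2e^{-gj}+CTK^{-1/\beta}.$$

We have $F\gtrsim1+T/\tau$. For $K\ge C_0\tau^\beta\log2T$ with $C_0$ large, the right side is therefore at most $F/2$. $\square$

### A.7 Proof of Theorem 3.3

Opening an arm while another remains unopened has conditional expected regret at least $\mathbb E(\mu_1-\mu_2)_+$, which is at least $c$ by (2). In particular, round 1 costs at least $c$. It remains to count openings.

**IRTS-C.** Put $y=\min\{\tau,K^{1/\beta}\}$ and $j=\lfloor\epsilon y^\beta\rfloor$, where $\epsilon\le1/2$. Consider a round $t\le j$.

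An unopened arm's block is generated by a failure rate drawn from the prior. That rate is at most $1/2y$ with probability at least $cy^{-\beta}$. In that case $Z\le\tau/y$ with probability at least $1/2$, and then the index is at most $C_1/y$. At least $K/2\ge y^\beta/2$ arms are unopened, so one of them has index at most $C_1/y$ with probability at least some constant $c_2$.

By (F1), an opened arm's index has the law of the posterior mean of $x_i$ after $\tau$ further real outcomes. Conditional Markov's inequality gives

$$\mathbb P(J_i\le C_1/y\mid\mathcal H_t)\le2\,\mathbb P(x_i\le2C_1/y\mid\mathcal H_t).$$

The opened arms are among the first $j$ tapes. So some opened arm has index at most $C_1/y$ with probability at most $2j\kappa(2C_1/y)^\beta$, which is at most $c_2/2$ for small $\epsilon$. Each of the first $\min\{T,j\}$ rounds is therefore an opening with probability at least $c_2/2$.

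**TS and IRTS-A.** We use the posterior matching of Anonymous (2027, Proposition A.1). Let $B$ be the arm that the rule would choose if its posterior draw were the true mean vector, using independent auxiliary randomness. Given $\mathcal H_t$, the arms $A_t$ and $B$ have the same law.

List the arms in order of opening, followed by the remaining arms in label order. The means in this order are i.i.d. The rule is symmetric in the arms, so the position of $B$ in the list is uniform. Hence $A_t$ is already open with probability at most $(t-1)/K$. Every round $t\le K/2$ is thus an opening with probability at least $1/2$. $\square$

### A.8 Proofs of Theorem 3.4 and Corollary 3.5

*Proof of Theorem 3.4.* Consider the reservoir process with replay. Each IRTS-C decision starts a run containing at most one failure, so (7) still holds. So does (8).

The position of the first safe tape has mean at most $1/g$. Once its arm is opened, it is replayed until it fails. At every later decision it is in a safe state with $f\ge1$, and so has count $n\ge f\tau/\delta\ge2k$. It is selected at most once for each value of $f$. An opening requires all indices to be at least $\rho_*$. By (6) and Lemma A.1(iii), the expected number of later openings is at most $\sum_{f\ge1}Ce^{-cf}\lesssim1$.

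Thus $\mathbb EM\lesssim\tau^\beta$ and $F\lesssim\tau^\beta+T/\tau$. The coupling of Section A.6 adds at most a constant, and regret is at most the expected number of failures. $\square$

*Proof of Corollary 3.5.* Let $\tau_*=\lceil(T/\Lambda_T)^{1/(\beta+1)}\rceil$. For large $T$, Theorem 3.2 applies to all $\tau\le\tau_*$. We have $T/\tau_*^\beta\gtrsim\tau_*\ge S_{\tau_*}$ and $\log(1+S_{\tau_*})\asymp\Lambda_T$. At $\tau_*$, both terms of (3) therefore have the claimed order. No other budget gives a smaller order:

- For $\tau\le\tau_*$, the first term of (3) is at least $T/\tau_*$.
- For $\tau>\tau_*$ with $C_0\tau^\beta\log2T\le K$, the second term of (3) is nondecreasing in $\tau$.
- For larger $\tau$, Theorem 3.3 gives $\mathcal R(T)\gtrsim T^{\beta/(\beta+1)}\log T$.

Theorem 3.4 gives the upper bound for replay. For completeness, we include the standard lower bound for arbitrary policies. Let $j=\lceil T^{\beta/(\beta+1)}\rceil$.

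If a policy opens more than $j$ arms with probability at least $1/4$, it has $\Omega(j)$ expected failures. Otherwise, note that the first $j$ tapes all have $x>(4\kappa j)^{-1/\beta}$ with probability at least $3/4$. With probability at least $1/2$, every played arm then satisfies this inequality, which gives $\Omega(Tj^{-1/\beta})$ expected failures.

Both quantities are of order $T^{\beta/(\beta+1)}$. By (13), subtracting $T\,\mathbb E\min_ax_a$ does not change this order. $\square$

### A.9 Proof of Theorem 3.6

Call the arms other than arm 1 *risky*.

**Step 1: a good policy.** Play a new risky arm until its failures exceed its successes by $r=\lceil1/\Delta\rceil$, then move to another. A bad arm is played $r/2\Delta$ times in expectation, costing regret at most $r$. A good arm is abandoned with probability at most $\big(\frac{1-2\Delta}{1+2\Delta}\big)^r\le e^{-4}$. The expected number of arms tried is bounded, so the regret is $O(r)=O(\log T)$.

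**Step 2: small budgets select arm 1.** Let $d$ be a risky arm's successes minus its failures, counting both real and imagined outcomes. Its conditional mean is

$$\tfrac12+\Delta\tanh\big(d\,\operatorname{artanh}2\Delta\big).$$

This is strictly increasing in $d$, and is at most $\frac12+2\Delta^2d$ for integers $d\ge0$.

Call a history *unrepeated* if no risky arm has been played twice. At such a history $d\le\tau_t+1$. If $\tau_t+1<1/4\Delta$, every risky score is below $\frac12+\frac\Delta2$, and arm 1 is played.

**Step 3: large budgets rarely repeat an arm.** At an unrepeated history, suppose instead that $\tau=\tau_t\ge1/4\Delta-1\ge98\log T$. Let $X$ be the number of successes imagined by an unopened risky arm. Its law is a mixture of binomials with parameters in $[0.4,0.6]$. Hoeffding's inequality and the ratio of consecutive binomial probabilities give

$$\mathbb P(X>0.8\tau)\le e^{-0.08\tau}\le T^{-7},\qquad\mathbb P(X=s)\le8\,\mathbb P(X=s+1)\quad\text{for }s\le0.8\tau.$$

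There are $K'\ge K-T$ unopened risky arms. One more imagined success changes $d$ by 2. A once-played risky arm can therefore be selected only if it imagines at least as many successes as each of them. Its posterior has density at most 2 with respect to the prior, so this has probability at most

$$2T^{-7}+16\sum_s\mathbb P(X=s+1)\,\mathbb P(X\le s)^{K'}\le2T^{-7}+\frac{16}{K'+1}.$$

The last step holds because the sum is at most the probability that a specified one of $K'+1$ i.i.d. variables is their unique maximum.

There are at most $T^2/2$ pairs of a round and a previously opened arm. The probability that some risky arm is played twice is therefore at most

$$T^{-5}+\frac{8T^2}{K-T}\le\frac1{32}+\frac8{39}<\frac14.$$

**Step 4: regret.** At an unrepeated history, every arm has posterior mean at most $\frac12+\frac\Delta2$. Comparing arm 1 with any unopened risky arm gives $\mathbb E[\max_a\mu_a\mid\mathcal H_t]\ge\frac12+\frac{3\Delta}4$. Each round therefore has expected regret at least $\frac34\cdot\frac\Delta4$. $\square$
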